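\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sch}{\mathcal{S}(\mathbb{R})}
\newcommand{\law}{\stackrel{\mathrm{law}}{=}}

\begin{document}

\title{\Large\bf An elementary proof of the Stein characterization for linear combinations of gamma random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arras, Azmoodeh, Poly and Swan characterized the law of a linear combination of $d$ independent gamma random variables, among integrable laws, by a differential operator of order $d$ acting on Schwartz functions. We prove their theorem by one-variable calculus, with no Fourier transform, characteristic function or differential equation. A change of test function removes all derivatives but the first, and a dilation then shows that the distance between any solution and the target is at most a fixed fraction of itself. Their characterizations for finite combinations of centered squared Gaussians and for projections of multivariate gamma vectors follow. The proof also gives a Wasserstein bound for integrable laws.
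\end{abstract}

\tableofcontents

\section{Introduction and overview}

\subsection{On Stein characterizations}

Stein's method \cite{S72} compares a random variable $Y$ with a target $F$ through a linear operator $\A$ attached to $F$. For $\A$ to identify the target on a given class of test functions, two things must be checked:
\begin{itemize}
\item[A.] \emph{necessity}: $\E[\A f(F)]=0$ for every test function $f$;
\item[B.] \emph{sufficiency}: if $\E[\A f(Y)]=0$ for every test function $f$, then $Y\law F$.
\end{itemize}
For a gamma target, $\A$ has order one and both points are classical. For a linear combination of $d$ independent gamma variables, Arras, Azmoodeh, Poly and Swan \cite[Theorem 2.2]{AAPS} found an operator of order $d$, and proved A and B for Schwartz test functions and integrable $Y$.

This note gives a simpler proof of that theorem. The proof consists of two integrations by parts and one use of the fundamental theorem of calculus, and it quotes no earlier result. We also deduce the other two theorems of \cite{AAPS}. For these we need one textbook fact each: a criterion for a law to be determined by its moments, and the uniqueness theorem for characteristic functions.

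\subsection{Earlier proofs and the present approach}

The proof in \cite{AAPS} starts from a differential equation for the characteristic function of $F$. It transfers this equation to test functions by Fourier duality, returns through tempered distributions, and concludes by the Cauchy--Lipschitz theorem. The theorem on the second Wiener chaos \cite[Theorem 2.1]{AAPS} has a separate proof by Malliavin calculus.

The shortest proof of sufficiency known to us inserts $f(x)=e^{itx}$ and solves the resulting equation; see Azmoodeh, Gasbarra and Gaunt \cite[Theorem 2.1]{AGG}. Arras and Houdr\'e \cite[Theorem 3.1]{AH} argue in the same way for a non-local operator attached to an infinitely divisible law, as do Barman and Vellaisamy \cite[Proposition 3.5]{BV} for combinations of bilateral gamma variables. This argument is brief, but it rests on the uniqueness theorem for characteristic functions. Since $e^{itx}\notin\Sch$, it also needs an approximation step to give the theorem as stated in \cite{AAPS}.

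Our proof stays inside $\Sch$ and needs neither. We write the operator in terms of the factors $1-\theta_j\frac{d}{dx}$, each of which is inverted by an average of translations. After this inversion, the Stein identity yields
\[
W\le \frac{s}{s+1}\,W,
\]
where $W<\infty$ is the Wasserstein distance between $Y$ and $F$, and $s$ is the sum of the shape parameters.

Several ingredients are known. Chen and Dey \cite{CD} prove necessity for chi-square summands by integration by parts. The factored form of the operator reduces their induction to a single step. The first order operator in Lemma \ref{lem:change} is the non-local operator of \cite{AH}, applied to a derivative. The contraction is the usual one for perpetuities, for which see Vervaat \cite{V79} and, in connection with gamma convolutions, James, Roynette and Yor \cite{JRY}. Goldstein \cite{G18} and Bhattacharjee and Goldstein \cite{BG} use the same averaging over dilations in Stein's method for the Dickman laws. For polynomial test functions we use the standard moment recursion, as in \cite[Proposition 3.2]{GMS}. Our contribution is the reduction of the order $d$ characterization to this contraction, which we have not found in the literature.

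Section \ref{sec:results} contains the statements and Section \ref{sec:proofs} the proofs.

\section{Stein-type characterizations and main results}\label{sec:results}

\subsection{The operator and a change of test function}

Fix $d\ge1$, real numbers $\theta_1,\dots,\theta_d,\mu$, and positive numbers $s_1,\dots,s_d$ with sum $s$. Let $G_1,\dots,G_d$ be independent, with $G_j$ of density $t^{s_j-1}e^{-t}/\Gamma(s_j)$ on $(0,\infty)$. The target is
\begin{equation}\label{eq:F}
F=\sum_{j=1}^d\theta_jG_j-\mu .
\end{equation}
Write $D=d/dx$, $A(z)=\prod_{k}(1-\theta_kz)$ and $A_j(z)=\prod_{k\ne j}(1-\theta_kz)$, and define
\begin{equation}\label{eq:A}
\A f(x)=(x+\mu)\,A(D)f(x)-\sum_{j=1}^d s_j\theta_j\,A_j(D)f(x).
\end{equation}
We denote by $\Sch$ the space of real Schwartz functions and by $\|\cdot\|$ the supremum norm. With $T$ a standard exponential random variable, set
\[
R_jh(x)=\E[h(x+\theta_jT)].
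\]

\begin{lem}\label{lem:change}
Each $R_j$ maps $\Sch$ into itself. If $h\in\Sch$ and $f=R_1\cdots R_d\,h'$, then $A(D)f=h'$ and
\begin{equation}\label{eq:change}
\A f(x)=(x+\mu)h'(x)+s\,h(x)-\sum_{j=1}^d s_jR_jh(x).
\end{equation}
\end{lem}

\subsection{Sums of independent gamma variables}

The main result is the following.

\begin{thm}[{\cite[Theorem 2.2]{AAPS}}]\label{thm:main}
Let $F$ and $\A$ be given by \eqref{eq:F} and \eqref{eq:A}, and let $Y$ be a real random variable with $\E|Y|<\infty$. Then $Y\law F$ if and only if $\E[\A f(Y)]=0$ for all $f\in\Sch$.
\end{thm}

\begin{rem}
The statement in \cite{AAPS} is the case $\theta_j=\lambda_jc_j$, $s_j=m_j\alpha_j$, $\mu=\sum_js_j\theta_j$. To see this, let $e_l$ be the $l$-th elementary symmetric polynomial and let $\theta_{\hat k}$ be the list $\theta$ without its $k$-th entry. For this $\mu$, expanding the products in \eqref{eq:A} gives
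\[
\A f(x)=\sum_{l=0}^d(-1)^l\Big(x\,e_l(\theta)+\sum_{k=1}^ds_k\theta_k\big(e_l(\theta)-e_l(\theta_{\hat k})\big)\Big)f^{(l)}(x).
\]
The term $l=0$ is $xf(x)$ and the term $l=d$ is $(-1)^d(x+\mu)\theta_1\cdots\theta_df^{(d)}(x)$. This is the operator displayed in \cite{AAPS}. We do not require the $\theta_j$ to be distinct, nonzero or of one sign.
\end{rem}

\begin{ex}
For $d=2$, $\theta=(1,-1)$, $s_1=s_2=1/2$ and $\mu=0$, the target has the law of a product of two independent standard Gaussians. Here $A(z)=1-z^2$ and $\A f=xf-f'-xf''$, which is Gaunt's operator \cite{Ga17} up to sign.
\end{ex}

\subsection{The second Wiener chaos}

Let $N_1,\dots,N_d$ be independent standard Gaussians and $\lambda_1,\dots,\lambda_d$ real numbers. Put $F_\infty=\sum_j\lambda_j(N_j^2-1)$, and let $\kappa_n$ be its $n$-th cumulant. Following \cite{AAPS}, set
\[
P(x)=x\prod_{j=1}^d(x-\lambda_j),\qquad
a_l=\frac{P^{(l)}(0)}{l!\,2^{l-1}},\qquad
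b_l=\sum_{n=l}^{d+1}\frac{a_n\,\kappa_{n-l+2}}{(n-l+1)!},
\]
and
\[
\A_\infty f(x)=\sum_{l=2}^{d+1}(b_l-a_{l-1}x)f^{(d+2-l)}(x)-a_{d+1}xf(x).
\]

\begin{thm}\label{thm:chaos}
Let $Y$ be a real random variable with finite moments of all orders. Then $Y\law F_\infty$ if and only if $\E[\A_\infty f(Y)]=0$ for all polynomials $f$.
\end{thm}

This contains \cite[Theorem 2.1]{AAPS}, in which $Y$ is centered and belongs to a finite sum of Wiener chaoses, and so has all moments.

\subsection{Projections of multivariate gamma vectors}

Let $C$ be a symmetric positive definite $d\times d$ matrix and let $\alpha>0$. Assume that there is a random vector $(\Gamma_1,\dots,\Gamma_d)$ with characteristic function $\det(I-iC\,\mathrm{diag}(t))^{-\alpha}$, $t\in\R^d$, where the power is the continuous branch equal to $1$ at $t=0$. For $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ real, let $r_j$ be the sum of the $j\times j$ principal minors of $C\Lambda$, with $r_0=1$ and $r_{d+1}=0$.

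\begin{cor}\label{cor:multi}
Let $\mu\in\R$ and $\E|Y|<\infty$. Then $Y\law\sum_j\lambda_j\Gamma_j-\mu$ if and only if
\[
\E\Big[\sum_{j=0}^d(-1)^j\big(r_j(Y+\mu)-\alpha(j+1)r_{j+1}\big)f^{(j)}(Y)\Big]=0
\qquad\text{for all } f\in\Sch .
\]
\end{cor}

With $\mu=\alpha\kappa$ this is the identity of \cite[Theorem 2.3]{AAPS}. (The target is defined there with the shift $\kappa$, but the characteristic function and the operator computed there correspond to the shift $\alpha\kappa$.)

\subsection{Application: a Wasserstein bound and the moment assumption}

Let $d_W(Y,F)$ be the supremum of $\E[h(Y)]-\E[h(F)]$ over all $1$-Lipschitz functions $h$. The proof of Theorem \ref{thm:main} gives two further facts.

\begin{prop}\label{prop:extra}
Let $F$ and $\A$ be given by \eqref{eq:F} and \eqref{eq:A}.
\begin{itemize}
\item[(a)] If $\E|Y|<\infty$, then
\[
d_W(Y,F)\le\sup\big\{|\E[\A f(Y)]| : f\in\Sch,\ \|A(D)f\|\le1\big\}.
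\]
\item[(b)] Theorem \ref{thm:main} remains true without the assumption $\E|Y|<\infty$.
\end{itemize}
\end{prop}

Part (a) is the analogue of an inequality of Goldstein \cite{G18} for the Dickman laws. Related bounds for the non-local operator are obtained by semigroup methods in \cite{AH} and \cite[Theorem 3.8]{BV}.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:change}]
The operator $R_j$ commutes with $D$. It preserves $\Sch$ because $1+|x|\le(1+|x+\theta_jT|)(1+|\theta_jT|)$ and $T$ has all moments. Integration by parts against $e^{-t}$ gives
\[
\theta_jR_jh'=R_jh-h,\qquad\text{that is,}\qquad(1-\theta_jD)R_jh=h .
\]
Hence $A(D)f=h'$ and $\theta_jA_j(D)f=\theta_jR_jh'=R_jh-h$. Substitution in \eqref{eq:A} gives \eqref{eq:change}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Translating $F$, $Y$ and the test functions, we may assume $\mu=0$.

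$(\Rightarrow)$. Let $f$ be a Schwartz function or a polynomial, and put $g=A_j(D)f$. For each $y$, the derivative of $t\mapsto t^{s_j}e^{-t}g(y+\theta_jt)$ has integral zero over $(0,\infty)$. Conditioning on $(G_k)_{k\ne j}$, we obtain
\[
\E\big[G_j\,(g-\theta_jg')(F)\big]=s_j\,\E[g(F)].
\]
Now $g-\theta_jg'=A(D)f$ does not depend on $j$. Multiplying by $\theta_j$ and summing over $j$ gives $\E[\A f(F)]=0$.

$(\Leftarrow)$. Write $\Delta(g)=\E[g(Y)]-\E[g(F)]$ and
\[
\mathcal H=\{h\in\Sch:\|h'\|\le1\},\qquad W=\sup_{h\in\mathcal H}\Delta(h).
\]
Then $0\le W\le\E|Y|+\E|F|<\infty$. Both $Y$ and $F$ give expectation zero to \eqref{eq:change}, and $R_j$ preserves $\mathcal H$. Therefore
\begin{equation}\label{eq:step}
\Delta(xh'+sh)=\sum_{j=1}^ds_j\,\Delta(R_jh)\le sW\qquad\text{for all }h\in\mathcal H .
\end{equation}
Fix $h\in\mathcal H$. For $0<u\le1$ the function $h_u(x)=h(ux)/u$ is also in $\mathcal H$, and
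\begin{equation}\label{eq:ftc}
h(x)=\int_0^1\frac{\partial}{\partial u}\big[u^sh(ux)\big]\,du=\int_0^1u^s\big(xh_u'(x)+s\,h_u(x)\big)\,du .
\end{equation}
The integrand is bounded by $u^{s-1}\|xh'+sh\|$, so Fubini's theorem applies. By \eqref{eq:step} for $h_u$,
\[
\Delta(h)\le\int_0^1u^s\,sW\,du=\frac{s}{s+1}\,W .
\]
Taking the supremum over $h$ gives $W\le\frac{s}{s+1}W$, so $W=0$. As $\mathcal H=-\mathcal H$, it follows that $\Delta$ vanishes on $\mathcal H$, hence on $C_c^\infty(\R)$. Thus $Y\law F$.
\end{proof}

\begin{rem}
For $\mu=0$, formulas \eqref{eq:change} and \eqref{eq:ftc} show that the Stein identity implies the perpetuity equation $Y\law U^{1/s}(Y+\theta_JT)$. Here $U$ is uniform on $(0,1)$, $\mathbb P(J=j)=s_j/s$, and $Y,U,J,T$ are independent. The contraction ratio is $\E[U^{1/s}]=s/(s+1)$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
The variable $F_\infty$ has the form \eqref{eq:F} with $\theta_j=2\lambda_j$, $s_j=1/2$ and $\mu=\sum_j\lambda_j$. We first check that $\A_\infty=-2^{-d}\A$. For real $z$ near $0$,
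\[
K(z):=\log\E[e^{zF_\infty}]=-\mu z-\sum_js_j\log(1-\theta_jz),\qquad K'(z)=\sum_{n\ge1}\frac{\kappa_{n+1}}{n!}z^n .
\]
So $B:=AK'=\sum_js_j\theta_jA_j-\mu A$ is a polynomial of degree at most $d$ with $B(0)=0$, and $\A=xA(D)-B(D)$. Writing $[z^k]$ for the coefficient of $z^k$, the definitions give
\begin{align*}
a_{d+1-k}&=2^{k-d}(-1)^ke_k(\lambda)=2^{-d}[z^k]A &&(0\le k\le d),\\
b_{d+2-k}&=\sum_{i=0}^{k-1}a_{d+1-i}\,\frac{\kappa_{k-i+1}}{(k-i)!}=2^{-d}[z^k]B &&(1\le k\le d).
\end{align*}
Hence $\A_\infty=2^{-d}(B(D)-xA(D))=-2^{-d}\A$.

Necessity was proved above for polynomials as well. Conversely, since $A(0)=1$, the polynomial $\A x^n$ is monic of degree $n+1$. By induction on $n$, the equations $\E[(\A x^n)(Y)]=0$ force $Y$ to have the same moments as $F_\infty$. A law whose moment generating function is finite near $0$ is the only law with its moments \cite[Theorem 30.1]{Bil}, so $Y\law F_\infty$.
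\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
Let $\theta_1,\dots,\theta_d$ be the eigenvalues of the real symmetric matrix $C^{1/2}\Lambda C^{1/2}$, which is similar to $C\Lambda$. Then
\[
A(z)=\det(I-zC\Lambda)=\sum_{j=0}^d(-1)^jr_jz^j .
\]
The characteristic function of $\sum_j\lambda_j\Gamma_j$ is $\prod_j(1-i\xi\theta_j)^{-\alpha}$, so the target has the law of \eqref{eq:F} with all $s_j=\alpha$. Since $\sum_j\theta_jA_j=-A'$, we have $\A=(x+\mu)A(D)+\alpha A'(D)$. This is the stated operator, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:extra}]
We take $\mu=0$ and keep the notation of the proof of Theorem \ref{thm:main}.

(a) Call the supremum $\delta$. For $h\in\mathcal H$, the function $f$ of Lemma \ref{lem:change} satisfies $\|A(D)f\|\le1$. So \eqref{eq:step} becomes $\Delta(xh'+sh)\le\delta+sW$, and \eqref{eq:ftc} gives $W\le(\delta+sW)/(s+1)$. Thus $W\le\delta$.

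It remains to see that $W=d_W(Y,F)$. Let $h$ be $1$-Lipschitz and $\psi_n(x)=(n-|x|)_+$. The functions $\max(-\psi_n,\min(h,\psi_n))$ are $1$-Lipschitz and compactly supported, so by mollification they are uniform limits of elements of $\mathcal H$. They converge pointwise to $h$ and are dominated by $|h|$. Hence $\Delta(h)\le W$.

(b) Only sufficiency is in question, and $\E[\A f(Y)]$ is well defined because $\A f$ is bounded. For $L>0$ put
\[
w(L)=\sup\{\Delta(h):h\in\Sch,\ \|h\|\le1,\ \|h'\|\le L\}.
\]
The function $w$ is nondecreasing. Realizing $Y$ and $F$ on one probability space, we have $0\le w(L)\le\E[\min(2,L|Y-F|)]$, which tends to $0$ as $L\to0$. If $h$ is admissible for $w(L)$, then $R_j(uh_u)$ is admissible for $w(uL)$. The equality in \eqref{eq:step}, which holds on all of $\Sch$, and \eqref{eq:ftc} therefore give
\[
w(L)\le\int_0^1s\,u^{s-1}w(uL)\,du .
\]
If $w(L)>0$, the right-hand side is strictly smaller than $w(L)$, a contradiction. So $w\equiv0$ and $Y\law F$.
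\end{proof}

\end{document}
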